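# How many distances are needed to bound the return of a control policy?

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Fonteneau, Murphy, Wehenkel and Ernst compute a lower bound on the $T$-stage return of a policy from $n$ transitions of a deterministic Lipschitz system, in time quadratic in $n$. We determine how much of this bound must be given up to go faster, for a fixed horizon, arbitrary normed spaces, and algorithms that see states and actions only through distances. The loss is measured by a factor on the Lipschitz constant of the reward, and it is governed by explicit thresholds $K_1<\dots<K_{T-1}$ built from generalized Fibonacci numbers. Any factor below $K_1$ requires $\Omega(n^2)$ distance evaluations. Any factor above $K_1$ is reached by a randomized algorithm in time $O(n\log n)$. For deterministic algorithms, a factor strictly between $K_k$ and $K_{k+1}$ costs $n^{1+1/(k+1)}$ evaluations, up to a logarithm. When the closed-loop Lipschitz bound is one, $K_1=T$, whereas $K_2$ is exponential in $T$.

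## I. Introduction

In medicine, finance and engineering, a control policy often has to be assessed before it is applied, using only transitions recorded under other policies. For deterministic Lipschitz systems on normed spaces, Fonteneau et al. [6] showed how to obtain a guarantee from such data. One chains $T$ recorded transitions, adds their rewards, and subtracts a penalty for each jump between consecutive transitions. Every chain gives a lower bound on the return, and a Viterbi-like algorithm finds the best one in $O(Tn^2)$ operations. This algorithm uses states and actions only through their distances, which is why it applies to every norm.

Later work maximized the bound over action sequences [7] and tightened it, in Euclidean spaces, by relaxing an NP-hard min max problem [5]. The quadratic cost reappears in the Lipschitz value iteration of Tang et al. [12]. They reduce it by subsampling, prove that the bounds remain valid, and assess the loss of tightness experimentally. Backurs and Tzamos [1] give conditional lower bounds for exact Viterbi decoding with arbitrary costs. These do not say what can be achieved approximately when the costs come from a Lipschitz system.

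In this paper, we ask how good a bound can be certified with fewer than $n^2$ distances. We obtain unconditional lower bounds and algorithms that match them. The closest result we know concerns the metric 1-median. There, Indyk [10] obtains a $(1+\varepsilon)$-approximation in randomized linear time, while Chang [4] shows that the best deterministic ratio with $O(n^{1+\gamma})$ queries is $2\lceil1/\gamma\rceil$. In our problem randomization does not remove the loss, but it can reduce it from exponential to linear in the horizon.

The approach rests on one inequality. If two chains separate and meet again $k+1$ stages later, the last jump of one is bounded in terms of the other jumps of both. An evaluated detour can therefore show that a chain is poor even though none of that chain's jumps has been evaluated. Conversely, an algorithm that evaluates too few distances leaves room to hide an excellent chain. Three ingredients are borrowed: exponential weights [3], their use in sampled self-play [9], and an adversary that changes its answers at heavily queried points [4].

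Section II states the problem and the main theorem, and Section III proves the detour inequality. Section IV gives the near-linear algorithms, and Section V gives the intermediate deterministic ones. Section VI proves that their factors cannot be improved. Section VII concludes.

## II. Formulation of the problem

The setting is that of [6]. A system $x_{t+1}=f(x_t,u_t)$ with rewards $\rho(x_t,u_t)$ evolves in normed spaces $X$ and $U$ under a policy $u_t=h(t,x_t)$. Its return from $x_0$ over $T\ge2$ stages is denoted by $J$. We equip $X\times U$ with the norm $\|x\|+\|u\|$. The maps $f$, $\rho$ and $h(t,\cdot)$ are Lipschitz with known constants $L_f>0$, $L_\rho>0$ and $L_h\ge0$. The maps $f$ and $\rho$ are known only through $n$ four-tuples $(x^l,u^l,r^l,y^l)$, where $r^l=\rho(x^l,u^l)$ and $y^l=f(x^l,u^l)$. We put

$$\lambda=L_f(1+L_h),\qquad L_t=L_\rho\sum_{i=0}^{T-t-1}\lambda^i .$$

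A *sequence* is an element $\tau=(\tau_0,\dots,\tau_{T-1})$ of $\{1,\dots,n\}^T$. For $t<0$ we set $\tau_t=\star$, with $y^\star=x_0$. The jump from $a$ to $b$ at stage $t$ is

$$\delta_t(a,b)=\|x^b-y^a\|+\|u^b-h(t,y^a)\|,$$

with $\delta_t=0$ for $t<0$. Writing $\delta_t(\tau)=\delta_t(\tau_{t-1},\tau_t)$, we define

$$R(\tau)=\sum_{t=0}^{T-1}r^{\tau_t},\qquad P(\tau)=\sum_{t=0}^{T-1}L_t\delta_t(\tau),\qquad B(\tau)=R(\tau)-P(\tau).$$

Theorem 4.1 of [6], applied to $\rho$ and to $-\rho$, gives

$$|J-R(\tau)|\le P(\tau)\quad\text{for every }\tau. \tag{1}$$

For $K\ge1$, let $B^*_K=\max_\tau\,[R(\tau)-KP(\tau)]$. The algorithm of [6] returns $B^*_1$. It would return $B^*_K$ if it were given $KL_\rho$ in place of $L_\rho$.

The algorithms we consider know $n$, $T$, the three constants and all the rewards. One *evaluation* reveals either

1) the distance between two of the states $x_0,x^l,y^l$, or
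2) the distance between two actions, each of which is some $u^l$ or the value of some $h(t,\cdot)$ at one of these states.

Evaluations may be chosen adaptively. An algorithm has *factor* $K$ if, on every instance, its output lies in $[B^*_K,J]$. A randomized algorithm must achieve this with probability at least $2/3$. The output need not come from a sequence.

The factor controls tightness on each instance. Suppose for example that $\rho$ is in fact $(L_\rho/2)$-Lipschitz. By (1), a sequence $\tau$ attaining $B_1^*$ satisfies $J-B_1^*\ge P(\tau)/2$, so $J-B^*_K\le(2K-1)(J-B^*_1)$.

For an *order* $k\in\{1,\dots,T-1\}$, define

$$s_j=2^j\quad(0\le j\le k),\qquad s_j=s_{j-1}+\dots+s_{j-k}\quad(j>k),$$

$$S_j=s_0+\dots+s_j,\qquad K_k=\frac{\sum_{j=0}^{T-1}\lambda^jS_j}{\sum_{j=0}^{T-1}\lambda^j}. \tag{2}$$

We have $S_j=2j+1$ for $k=1$, and $S_j=2^{j+1}-1$ for $j\le k$. Hence $K_1\le 2T-1$ and $1<K_1<\dots<K_{T-1}<2^T$.

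**Theorem 2.1 (Cost of a factor $K$):** Fix $T$, $L_f$, $L_\rho$, $L_h$ and $K\ge1$, and let $n$ grow.

1) If $K<K_1$, every algorithm with factor $K$, even a randomized one, needs $\Omega(n^2)$ evaluations.
2) If $K>K_1$, a randomized algorithm has factor $K$ and runs in time $O(n\log n)$.
3) If $K_k<K<K_{k+1}$ with $1\le k\le T-2$, a deterministic algorithm with factor $K$ needs $\Omega(n^{1+1/(k+1)})$ evaluations, and $O(n^{1+1/(k+1)}\log n)$ evaluations suffice.
4) If $K\ge K_{T-1}$, a deterministic algorithm has factor $K$ and runs in time $O(n)$.

The theorem combines Theorems 4.1, 4.4, 5.2 and 6.2. Running times count evaluations, operations on reals and random draws at unit cost. In statement 3, only evaluations are counted.

For $\lambda=1$ we have $K_1=T$, while $K_2$ is of order $\varphi^T/T$, where $\varphi$ is the golden ratio. For $\lambda=1$ and $T=10$, the values are $K_1=10$, $K_2=71.8$, $K_3=140.8$ and $K_9=203.6$.

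## III. An inequality satisfied by detours

**Lemma 3.1 (Detour inequality):** Let $\sigma$ and $\tau$ be sequences with $\sigma_i=\tau_i$ for some $i<t$, possibly negative. For every index $b$,

$$\delta_t(\sigma_{t-1},b)\le\delta_t(\tau_{t-1},b)+\sum_{j=i+1}^{t-1}\lambda^{t-j}\big(\delta_j(\sigma)+\delta_j(\tau)\big). \tag{3}$$

*Proof:* Let $\Delta_j$ be the distance between the state-action pairs of the four-tuples $\sigma_j$ and $\tau_j$, with $\Delta_j=0$ for $j<0$. By the Lipschitz continuity of $f$ and $h$, the pairs $(y^a,h(j,y^a))$ for $a=\sigma_{j-1}$ and $a=\tau_{j-1}$ are within $\lambda\Delta_{j-1}$ of each other. The triangle inequality gives

$$\delta_t(\sigma_{t-1},b)\le\delta_t(\tau_{t-1},b)+\lambda\Delta_{t-1},\qquad \Delta_j\le\delta_j(\sigma)+\delta_j(\tau)+\lambda\Delta_{j-1}.$$

Iterating the second inequality from $\Delta_i=0$ yields (3). ■

We now combine these inequalities over the stages. Fix an order $k$. Set $w_t=0$ for $t\ge T$ and $w_t=L_t+\sum_{j=1}^k\lambda^jw_{t+j}$ for $0\le t<T$. Define

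$$G_t(\sigma)=w_t\Big(\delta_t(\sigma)-\sum_{j=1}^k\lambda^j\delta_{t-j}(\sigma)\Big),\qquad 
\bar G_t(\sigma)=w_t\Big(\delta_t(\sigma)+\sum_{j=1}^k\lambda^j\delta_{t-j}(\sigma)\Big).$$

Both depend only on the entries $t-k-1,\dots,t$ of $\sigma$.

**Lemma 3.2 (Decomposition of the penalty):** For all sequences $\sigma$ and $\tau$:

(i) $\sum_tG_t(\sigma)=P(\sigma)$;

(ii) $G_t(\sigma)\le\bar G_t(\tau)$ if $\sigma$ and $\tau$ agree at stages $t-k-1$ and $t$;

(iii) $\sum_t\bar G_t(\tau)\le K_kP(\tau)$.

*Proof:* The coefficient of $\delta_t$ in the sum (i) is $w_t-\sum_{j=1}^k\lambda^jw_{t+j}=L_t$. Statement (ii) is (3) with $i=t-k-1$ and $b=\tau_t$.

In the sum (iii), the coefficient of $\delta_t$ is $2w_t-L_t$. Let $F_j=0$ for $j<0$, $F_0=1$, and $F_j=F_{j-1}+\dots+F_{j-k}$ for $j\ge1$. By induction, $s_j=2F_j$ for $j\ge1$, and $w_t=\sum_{j<T-t}F_j\lambda^jL_{t+j}$. Therefore

$$2w_t-L_t=\sum_{j=0}^{T-t-1}s_j\lambda^jL_{t+j}=L_\rho\sum_{i=0}^{T-t-1}\lambda^iS_i .$$

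Since $S_i$ increases with $i$, its $\lambda^i$-weighted mean over $i<T-t$ is at most its weighted mean over $i<T$. Hence $2w_t-L_t\le K_kL_t$. ■

## IV. Computing a lower bound in near-linear time

The simplest algorithm builds a sequence greedily. It is a variant, taking rewards into account, of the nearest-neighbor chaining of [8].

**Theorem 4.1 (Greedy bound):** Take $k=T-1$. For $t=0,\dots,T-1$, let $\sigma_t$ minimize $w_t\delta_t(\sigma_{t-1},l)-r^l$ over $l$. Then $B(\sigma)\ge B^*_{K_{T-1}}$, and $2Tn$ evaluations suffice.

*Proof:* Let $\tau$ be any sequence, and let $\sigma'$ be $\sigma$ with its entry $t$ replaced by $\tau_t$. Since $t-k-1<0$, the greedy choice and Lemma 3.2(ii) give

$$G_t(\sigma)-r^{\sigma_t}\le G_t(\sigma')-r^{\tau_t}\le\bar G_t(\tau)-r^{\tau_t}.$$

Summing over $t$ gives $-B(\sigma)\le K_{T-1}P(\tau)-R(\tau)$. ■

Smaller factors will be obtained by improving a given sequence. A *refinement of order $k$* receives a sequence $\sigma$, a number $\Gamma>0$ with $P(\sigma)\le\Gamma$, and an accuracy $\xi>0$. It returns a sequence $\pi$ such that

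$$B(\pi)\ge R(\tau)-K_kP(\tau)-\xi\Gamma\quad\text{whenever }P(\tau)\le\Gamma. \tag{4}$$

**Lemma 4.2 (From refinements to factors):** Let $0<\varepsilon\le1$. One greedy run and $T+1$ refinements of order $k$, with $\xi=\varepsilon^2/(9K_k^2)$, give the factor $K=K_k+\varepsilon$.

*Proof:* Let $P_{\min}=\min_\tau P(\tau)$. If a sequence $\sigma$ with $P(\sigma)=0$ is ever obtained, then $B(\sigma)=J$ by (1), and we stop.

First replace all rewards by zero, which gives another admissible instance. The greedy run yields $P(\sigma)\le2^TP_{\min}$. A refinement with $\Gamma=P(\sigma)$ yields a new sequence with penalty at most $K_kP_{\min}+P(\sigma)/2$. After $T$ such refinements, $P(\sigma)\le(2K_k+1)P_{\min}\le3K_kP_{\min}$.

Now restore the rewards and let $\tau$ attain $B^*_K$. By optimality and (1),

$$K\big(P(\tau)-P(\sigma)\big)\le R(\tau)-R(\sigma)\le P(\tau)+P(\sigma).$$

Thus $P(\tau)\le\Gamma:=\frac{K+1}{K-1}P(\sigma)$. Moreover $\Gamma\le9K_k^2P_{\min}/\varepsilon$, so $\xi\Gamma\le\varepsilon P(\tau)$. A last refinement with this $\Gamma$ gives $B(\pi)\ge B^*_K$. ■

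Our refinements begin by discarding remote four-tuples. Using $2Tn$ evaluations, they compute

$$V_t=\{l:L_t\delta_t(\sigma_{t-1},l)\le2\Gamma\},\qquad V=V_0\times\dots\times V_{T-1},\qquad\Lambda=5K_kT\Gamma .$$

**Lemma 4.3 (Pruning):** The set $V$ contains every $\tau$ with $P(\tau)\le\Gamma$. For $\pi\in V$, the quantities $P(\pi)$, $|R(\pi)-J|$ and $\bar G_t(\pi)$ are at most $\Lambda$.

*Proof:* We have $\lambda^{t-j}L_t\le L_j$ for $0\le j\le t$. So (3) with $i=-1$ gives $L_t\delta_t(\sigma_{t-1},\tau_t)\le P(\sigma)+P(\tau)\le2\Gamma$.

Let $\pi\in V$ and $t\ge1$. Apply (3), with $i=t-2$, to the sequence obtained from $\sigma$ by putting $\pi_{t-1}$ at stage $t-1$, and to $\sigma$ itself. This gives

$$L_t\delta_t(\pi)\le L_t\delta_t(\sigma_{t-1},\pi_t)+L_{t-1}\big(\delta_{t-1}(\sigma_{t-2},\pi_{t-1})+\delta_{t-1}(\sigma)\big)\le5\Gamma .$$

Also $L_0\delta_0(\pi)\le2\Gamma$. Hence $P(\pi)\le5T\Gamma$, and we conclude with (1) and Lemma 3.2(iii). ■

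We use the following property of exponential weights [3, Theorem 2.2]. Let $\ell_1,\dots,\ell_N$ be arbitrary functions from $V$ to an interval of length $A$. Let $p_i$ be the distribution proportional to $\exp(-\eta_0\sum_{j<i}\ell_j)$, where $\eta_0=A^{-1}\sqrt{8\ln|V|/N}$. Then, for every $\tau\in V$,

$$\frac1N\sum_i\mathbb E_{p_i}\ell_i\le\frac1N\sum_i\ell_i(\tau)+A\sqrt{\frac{T\ln n}{2N}} . \tag{5}$$

The refinement of Table I applies this with $k=1$. In each round it draws one sequence and uses it as a one-stage detour for all the sequences of $V$ at once.

> **Inputs:** $\sigma$, $\Gamma$ and a number of rounds $N$.
> **Output:** A sequence.
> **Algorithm:**
> Compute the sets $V_t$. Set $A=2(T+1)\Lambda$ and $C_t(l)=0$ for all $t$ and $l\in V_t$.
> **For** $i=1$ to $N$ **do**
> &nbsp;&nbsp;Independently for each $t$, draw $\zeta^i_t\in V_t$ with probability proportional to $e^{-\eta_0C_t(\cdot)}$.
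> &nbsp;&nbsp;For all $t$ and $l\in V_t$, add to $C_t(l)$ the quantity
> &nbsp;&nbsp;&nbsp;&nbsp;$w_t\delta_t(\zeta^i_{t-1},l)-\lambda w_{t+2}\delta_{t+1}(l,\zeta^i_{t+1})-r^l$,
> &nbsp;&nbsp;omitting the middle term if $t+2\ge T$.
> **end for**
> **Return** the $\zeta^i$ with the largest $B(\zeta^i)$.

TABLE I. A randomized refinement of order 1.

**Theorem 4.4 (Randomized bound):** For $0<\varepsilon\le1$ and $n\ge2$, a randomized algorithm has factor $K_1+\varepsilon$ and runs in time $\mathrm{poly}(T,1/\varepsilon)\,n\log n$. Its output is a valid lower bound on $J$ whatever the random draws.

*Proof:* Consider round $i$. For $\pi\in V$, let $\pi^{[t]}$ be $\pi$ with its entry $t-1$ replaced by $\zeta^i_{t-1}$, and set

$$\ell_i(\pi)=\sum_tG_t(\pi^{[t]})-R(\pi).$$

We have $G_t(\pi^{[t]})=w_t\big(\delta_t(\zeta^i_{t-1},\pi_t)-\lambda\delta_{t-1}(\pi_{t-2},\zeta^i_{t-1})\big)$. Up to a constant, $\ell_i(\pi)$ is therefore the sum of the increments of the $C_t(\pi_t)$. So $p_i$ is a product distribution, and it is the law of $\zeta^i$.

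Lemma 4.3 gives $|\ell_i+J|\le(T+1)\Lambda$. Since $\tau^{[t]}$ and $\tau$ agree at stages $t-2$ and $t$, Lemma 3.2 gives $\ell_i(\tau)\le K_1P(\tau)-R(\tau)$.

If $\pi$ and $\zeta^i$ are drawn independently from the product distribution $p_i$, each $\pi^{[t]}$ also has law $p_i$. By Lemma 3.2(i), the variable $Y_i=\mathbb E_{\pi\sim p_i}\ell_i(\pi)+B(\zeta^i)$ thus has mean zero given the earlier rounds. Also $|Y_i|\le(T+3)\Lambda$. By Azuma's inequality [2], with probability at least $1-1/(3T+3)$,

$$\frac1N\sum_iY_i\ge-(T+3)\Lambda\sqrt{2\ln(3T+3)/N}.$$

Combining this with (5), we obtain, for every $\tau\in V$,

$$\frac1N\sum_iB(\zeta^i)\ge R(\tau)-K_1P(\tau)-O\Big(T\Lambda\sqrt{T\ln n/N}\Big).$$

Since $\Lambda\le10T^2\Gamma$, property (4) holds for some $N=\mathrm{poly}(T,1/\xi)\log n$. Each round takes time $O(Tn)$. Lemma 4.2 and a union bound over its $T+1$ calls give the factor. The output has the form $B(\pi)$, so it is always valid by (1). ■

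## V. Finding a lower bound without randomization

A deterministic algorithm cannot count on one detour being typical. It will instead evaluate many detours and recombine their pieces. The next lemma shows that about $n^{1+1/m}$ paths of length $m$ are enough, even if the weights are chosen after the paths.

Let $I_0,\dots,I_m$ be layers of at most $n$ vertices each. Let $v=(v_0,\dots,v_m)$, with $v_j\in I_j$, be a random path such that $(v_0,v_m),v_1,\dots,v_{m-1}$ are independent, and let $p$ be the law of $(v_0,v_m)$. Draw independent copies $v^1,\dots,v^M$, and let $H$ be the directed graph formed by their edges. For edge weights $\omega$ in $[-1,1]$, let $D_\omega(a,b)$ be the largest total weight of a path of $H$ from $a\in I_0$ to $b\in I_m$, or $-m$ if there is none. Put

$$\mathrm{Err}=\sup_\omega\Big[\frac1M\sum_i\omega(v^i)-\mathbb E_pD_\omega\Big].$$

**Lemma 5.1 (Rerouting):** For $m\ge2$ and $\eta>0$, there is a constant $C(m,\eta)$ such that $\mathbb E\,\mathrm{Err}\le\eta$ whenever $M$ is a multiple of $m$ and $M\ge Cn^{1+1/m}$.

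*Proof:* Fix $\theta\in(0,1)$ with $7m\theta\le\eta/2$, and put $\gamma=mn/(\theta M)$. Then $\gamma^mn\le(m/(\theta C))^m$. Below, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in $n$ and in the law of $v$. In particular, $\gamma$ and $\gamma^mn$ are $o(1)$. We split both terms of Err according to the endpoints $(a,b)$.

*Step 1: frequent and negligible pairs.* Call a pair heavy if $p(a,b)\ge1/(\theta^2M)$. There are at most $\theta^2M$ heavy pairs. Let $\hat p$ be the empirical law of the endpoints. A sampled path from $a$ to $b$ has weight at most $D_\omega(a,b)$, so heavy pairs contribute at most $m\sum_{\rm heavy}|\hat p-p|$. The mean of this quantity is at most $m\sum_{\rm heavy}\sqrt{p/M}\le m\theta$.

Among the other pairs, repeatedly discard all those incident to an endpoint whose remaining mass is positive and below $\theta/n$. This discards a mass of at most $2\theta$. If less than $\theta$ remains, discard that too. The discarded pairs contribute at most $6m\theta$ in the mean.

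If no pair remains, we are done. Otherwise, call the remaining pairs light, let $\vartheta\ge\theta$ be their mass, and let $q$ be $p$ conditioned on them. Let $\nu_0,\nu_m$ be the marginals of $q$, and let $\nu_j$ be the law of $v_j$ for $0<j<m$. All sums below run over the supports of the $\nu_j$. We have

$$q\le1/(\theta^3M),\qquad\nu_0\ge\theta/n,\qquad\nu_m\ge\theta/n. \tag{6}$$

*Step 2: a measure on recombined paths.* Split the copies into $m$ fixed groups of equal size, and assign the groups to the stages $1,\dots,m$ by a cyclic shift. For an edge $e$ of stage $j$, let $\mu_j(e)$ be $m/(\vartheta M)$ times the number of copies in the assigned group that have light endpoints and use $e$. The $\mu_j$ are independent, and $\mathbb E\mu_j=\nu_{j-1}\otimes\nu_j$. The contribution of the light pairs is $\vartheta$ times the average, over the $m$ shifts, of

$$\sum_{j=1}^m\langle\mu_j,\omega\rangle-\langle q,D_\omega\rangle. \tag{7}$$

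Fix a shift, and define the matrices

$$A_j(a,b)=\frac{\mu_j(a,b)}{\sqrt{\nu_{j-1}(a)\nu_j(b)}}\quad(1\le j\le m),\qquad A_0(b,a)=\frac{q(a,b)}{\sqrt{\nu_0(a)\nu_m(b)}}.$$

Give a path $v$ the mass $W(v)=A_0(v_m,v_0)\prod_{j\ge1}A_j(v_{j-1},v_j)$. Let $W_j$ be the marginal of $W$ on the edges of stage $j$, and let $W_0$ be its marginal on the endpoints. The measure $W$ is supported on paths of $H$, so $\sum_{j\ge1}\langle W_j,\omega\rangle\le\langle W_0,D_\omega\rangle$. For every $\omega$, expression (7) is therefore at most

$$\sum_{j=1}^m\|W_j-\mu_j\|_1+m\|W_0-q\|_1 .$$

It remains to show that each of these norms has mean $o(1)$.

*Step 3: edge marginals.* In Steps 3 and 4, $\|\cdot\|$ is the Euclidean or Frobenius norm. The vectors $e_j=\sqrt{\nu_j}$ have norm one. They satisfy $\mathbb EA_j=e_{j-1}e_j^\top$ for $j\ge1$, as well as $A_0e_0=e_m$ and $e_m^\top A_0=e_0^\top$. By the Cauchy–Schwarz inequality, $A_0$ has operator norm at most one.

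For $j\ge1$ and fixed vectors $\phi,\psi$, the number $\phi^\top A_j\psi$ is a sum of $M/m$ independent terms. Each has second moment $\vartheta\,(m/(\vartheta M))^2\|\phi\|^2\|\psi\|^2$. Hence

$$\operatorname{Var}(\phi^\top A_j\psi)\le(\gamma/n)\|\phi\|^2\|\psi\|^2 . \tag{8}$$

Summing over entries, we get, for a fixed matrix $Z$,

$$\mathbb E\|A_jZ\|^2\le\|e_j^\top Z\|^2+\gamma\|Z\|^2,\qquad\mathbb E\|ZA_j\|^2\le\|Ze_{j-1}\|^2+\gamma\|Z\|^2. \tag{9}$$

In particular, a unit vector multiplied on either side by a product of distinct matrices $A_j$ has mean squared norm at most $(1+\gamma)^m$.

For $j\ge1$, let $Z_j=A_{j+1}\cdots A_mA_0A_1\cdots A_{j-1}$. This matrix is independent of $A_j$ and has mean $e_je_{j-1}^\top$. Moreover $W_j(a,b)-\mu_j(a,b)=A_j(a,b)\,(Z_j-\mathbb EZ_j)(b,a)$. By Cauchy–Schwarz,

$$\mathbb E\|W_j-\mu_j\|_1\le\big(\mathbb E\|Z_j\|^2-1\big)^{1/2}.$$

Build $Z_j$ from $A_0$ by $m-1$ multiplications, applying (9) each time. Since (6) gives $\|A_0\|^2\le n^2/(\theta^5M)\le\gamma n/\theta^4$, we obtain

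$$\mathbb E\|Z_j\|^2\le\frac{(1+\gamma)^m}{1-\gamma}+\gamma^{m-1}\|A_0\|^2\le1+o(1).$$

*Step 4: endpoint marginal.* Fix a light pair $(a,b)$. Let $\phi=\mathbf 1_a/\sqrt{\nu_0(a)}$ and $\psi=\mathbf 1_b/\sqrt{\nu_m(b)}$. Their squared norms are at most $n/\theta$. We have $W_0(a,b)=q(a,b)Y$, where $Y=\phi^\top A_1\cdots A_m\psi$ has mean one.

Put $\chi_j=\phi^\top A_1\cdots A_j$, $\alpha_j=\mathbb E(\chi_je_j)^2$ and $\kappa_j=\mathbb E\|\chi_j\|^2$. Then $\alpha_0=1$ and $\kappa_0\le n/\theta$. By (8) and (9),

$$\alpha_j\le\alpha_{j-1}+(\gamma/n)\kappa_{j-1},\qquad\kappa_j\le\alpha_{j-1}+\gamma\kappa_{j-1}\le(1+\gamma)\kappa_{j-1}.$$

It follows first that $\alpha_j\le1+o(1)$, and then that $\kappa_{m-1}\le1+o(1)+\gamma^{m-1}n/\theta$. A last use of (8) gives

$$\mathbb EY^2\le\alpha_{m-1}+(\gamma/\theta)\kappa_{m-1}\le1+o(1).$$

So $\mathbb E|Y-1|=o(1)$ uniformly in $(a,b)$, and $\mathbb E\|W_0-q\|_1=o(1)$.

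Altogether $\mathbb E\,\mathrm{Err}\le7m\theta+o(1)$, which is at most $\eta$ for $C$ large enough. ■

**Theorem 5.2 (Deterministic bound):** Fix $T$, an order $k$ and $0<\varepsilon\le1$. A deterministic algorithm has factor $K_k+\varepsilon$ and makes $O(n^{1+1/(k+1)}\log n)$ evaluations.

*Proof:* By Lemma 4.2, it suffices to build a refinement of order $k$. Take $m=k+1$ and $\eta=\xi\Gamma/(2T\Lambda)=\xi/(10K_kT^2)$, and let $M=O(n^{1+1/m})$ be given by Lemma 5.1. We run exponential weights on $V$. Consider a round with current distribution $p$.

Draw $\pi^0,\dots,\pi^k$ independently from $p$, and interleave them by setting $\zeta_t=\pi_t^{\,t\bmod m}$. Each window $(\zeta_{t-m},\dots,\zeta_t)$ satisfies the hypothesis of Lemma 5.1, the layers of negative index being $\{\star\}$. Its endpoints have the law of $(\pi_{t-m},\pi_t)$ under $p$. Also $\mathbb ER(\zeta)=\mathbb E_pR$.

Take $M$ independent copies of $\zeta$, and let $\mathrm{Err}_t$ be the error of the window ending at $t$. By Lemma 5.1, some outcome $\zeta^1,\dots,\zeta^M$ satisfies

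$$\Lambda\sum_t\mathrm{Err}_t+\mathbb E_pR-\frac1M\sum_iR(\zeta^i)\le T\Lambda\eta=\frac{\xi\Gamma}2. \tag{10}$$

This condition involves no unknown distance. The algorithm finds such an outcome by exhaustive search, and only then evaluates the $TM$ jumps of these sequences.

In the window ending at $t$, give each sampled edge the corresponding term of $G_t$, divided by $\Lambda$. By Lemma 4.3, these weights $\omega$ lie in $[-1,1]$. Put $D_t=\Lambda D_\omega$, and define the loss of the round by

$$\ell(\pi)=\sum_tD_t(\pi_{t-m},\pi_t)-R(\pi).$$

Lemma 3.2(ii) gives $D_t(\tau_{t-m},\tau_t)\le\bar G_t(\tau)$, the case without a connecting path being trivial. Hence $\ell(\tau)\le K_kP(\tau)-R(\tau)$ on $V$. Lemma 3.2(i) and (10) give

$$\max_iB(\zeta^i)\ge-\mathbb E_p\ell-\xi\Gamma/2 .$$

Finally, $|\ell+J|\le(Tm+1)\Lambda$. After $N=O(\log n)$ rounds, the last term of (5) is therefore at most $\xi\Gamma/2$. The best sequence evaluated in these rounds satisfies (4). ■

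## VI. Tightness of the factors $K_k$

We answer the evaluations of an arbitrary algorithm so that two systems remain possible. In the first, the return is $-K_kL_0$, so the algorithm cannot certify more. In the second, the sample contains a sequence whose only nonzero jump is the initial one, and the algorithm of [6] certifies at least $-L_0$.

We first reduce the construction of systems to that of finite metric spaces.

**Lemma 6.1 (Realization):** Let $(E_t,d_t)$, $0\le t\le T$, be disjoint finite metric spaces. For $t<T$, let $g_t$ and $c_t$ be 1-Lipschitz maps from a subset of $E_t$ to $E_{t+1}$ and to $\mathbb R$, respectively. Assume that all distances and all $|c_t|$ are at most $2^T$. Then there is a system with constants $L_f,L_\rho,L_h$ and policy $h(t,x)=L_hx$, whose state space contains the $E_t$, such that:

1) $f(x,L_hx)=g_t(x)$ and $\rho(x,L_hx)=L_\rho\lambda^tc_t(x)$ wherever these maps are defined;
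2) $(1+L_h)\|x-x'\|=\lambda^td_t(x,x')$ on $E_t$;
3) the distance from a point of $E_t$ to a point of $E_{t'}$, $t'\ne t$, depends only on $t$, $t'$, $T$ and the constants.

*Proof:* Let $\theta=\min(1,\lambda)$, and define $D$ by $D\theta^T=2^{T+1}\max(1,\lambda)^T$. On the union of the $E_t$, let $d=\lambda^td_t$ within $E_t$, and let $d=D\theta^{\min(t,t')}$ between $E_t$ and $E_{t'}$. This is a metric, because the distances between the sets form an ultrametric and exceed all the diameters. For this metric, the union of the $g_t$ is $\lambda$-Lipschitz, and the union of the $\lambda^tc_t$ is 1-Lipschitz.

Embed the metric $d/(1+L_h)$ isometrically in a finite-dimensional space $X$ with the maximum norm, by sending each point to its vector of distances. Take $U=X$. The pairs $(x,L_hx)$ and $(x',L_hx')$ are then at distance $d(x,x')$. So the values prescribed in 1) are Lipschitz with constants $L_f$ and $L_\rho$. A real Lipschitz function on a subset of a metric space extends with the same constant [11]. We apply this to $\rho$ and to each coordinate of $f$. ■

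**Theorem 6.2 (Lower bounds):** Let $n\ge T$, $n'=\lfloor n/T\rfloor$ and $1\le k\le T-1$. A deterministic algorithm with factor $K<K_k$ makes at least $n'^{\,1+1/k}/(k^2+2)$ evaluations in the worst case. A randomized algorithm with factor $K<K_1$ makes at least $n'^{\,2}/3$.

*Proof:* We have $s_{t+1}=2s_t$ for $t<k$, $s_{k+1}=2s_k-2$, and $s_{t+1}=2s_t-s_{t-k}$ for $t>k$. By induction,

$$s_t\le s_{t+1}\le2s_t. \tag{11}$$

Split $\{1,\dots,n\}$ into layers $0,\dots,T-1$, each of size at least $n'$. Place $x_0$ in $E_0$. For $l$ in layer $t$, place $x^l$ in $E_t$ and $y^l=g_t(x^l)$ in $E_{t+1}$, and set $u^l=L_hx^l$ and $r^l=c_t(x^l)=0$. Distances between actions are $L_h$ times distances between states. By Lemma 6.1, it is thus enough to answer questions about the $d_t$.

*Step 1: the answers.* The point $x_0$ is at distance 1 from the other points of $E_0$. Within $E_t$, two points $y^i,y^j$ are at distance $s_t$, and two points $x^i,x^j$ are at distance $s_{t+1}$.

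Let $g=\lfloor n'^{\,1/k}\rfloor$. A new question about $y^i$ and $x^j$ in $E_t$ is answered as follows. If fewer than $g$ pairs ending at $j$ have been declared *short*, the answer is $s_t$ and $(i,j)$ is declared short. Otherwise the answer is $s_{t+1}$.

Consider a deterministic algorithm limited to $Q<n'^{\,1+1/k}/(k^2+2)$ evaluations, and run it against these answers.

*Step 2: a system with a low return.* Set $d_t(y^i,x^j)=s_{t+1}$ for all pairs that are not short. All distances in $E_t$ then lie in $[s_t,2s_t]$, so $d_t$ is a metric. For $t\ge1$, add to $E_t$ a point $x_t$ at distance $S_{t-1}$ from each $y^i$ and at distance $S_t$ from each $x^j$. The triangle inequalities still hold, because (11) gives $s_t\le2S_{t-1}$, $s_{t+1}\le2S_t$ and

$$S_t-S_{t-1}=s_t\le d_t(y^i,x^j)\le2s_t\le S_t+S_{t-1}.$$

For $0\le t<T$, set $g_t(x_t)=x_{t+1}$ and $c_t(x_t)=-S_t$. Then $g_t$ is an isometry and $c_t$ is 1-Lipschitz. Lemma 6.1 yields a system that agrees with all the answers and has return

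$$J=-L_\rho\sum_{t<T}\lambda^tS_t=-K_kL_0 .$$

The output of the algorithm is therefore at most $-K_kL_0$.

*Step 3: choosing a hidden sequence.* Call $j$ *saturated* if $g$ short pairs end at $j$. At most $Q/g$ indices are saturated. Call $a$ an *ancestor of depth* $u\ge0$ of $j$ if a chain of $u$ short pairs leads from $a$ to $j$. An index has at most $g^u$ ancestors of depth $u$.

Consider a question about two points that belong to four-tuples $i$ and $j$. It *blocks* the pair $\{a,b\}$ if $a$ and $b$ lie in different layers and are ancestors of $i$ and $j$, respectively, with depths summing to at most $k-1$. At most $Qk^2g^{k-1}$ pairs are blocked in total.

Choose $a_t$ uniformly in layer $t$, independently for each $t$. Since $g\ge n'^{\,1/k}/2$, the probability of choosing a saturated index or both members of a blocked pair is at most

$$\frac{Q}{gn'}+\frac{Qk^2g^{k-1}}{n'^{\,2}}\le\frac{(k^2+2)Q}{n'^{\,1+1/k}}<1 .$$

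Fix $a_0,\dots,a_{T-1}$ for which neither happens. We call these indices *hidden* and the others *ordinary*.

*Step 4: a system containing the hidden sequence.* We start again without the points $x_1,\dots,x_T$. Put $\beta(a_t)=0$. For an ordinary index $j$ of layer $t$, put

$$\beta(j)=\min\Big\{s_{t+1},\ \min_{(i,j)\text{ short}}\big(\beta(i)+s_t\big)\Big\}\in[s_t,s_{t+1}].$$

Leave $E_0$ unchanged, and note that $\beta=2$ on the ordinary indices of layer 0. For $1\le t<T$, merge $y^{a_{t-1}}$ and $x^{a_t}$ into one point $z_t$. Let $z_T=y^{a_{T-1}}$. For ordinary $i$ and $j$, set

$$d_t(z_t,y^i)=\beta(i),\qquad d_t(z_t,x^j)=\beta(j),$$

$$d_t(y^i,x^j)=\begin{cases}s_t&\text{if }(i,j)\text{ is short},\\ \min\{s_{t+1},\beta(i)+\beta(j)\}&\text{otherwise.}\end{cases}$$

The other distances are those of Step 1.

We check the triangle inequalities. A triangle that avoids $z_t$, or has the form $(z_t,x^i,x^j)$, has its sides in $[s_t,2s_t]$. A triangle $(z_t,y^i,y^j)$ has its sides in $[s_t/2,s_t]$. For a triangle $(z_t,y^i,x^j)$ with $d=d_t(y^i,x^j)$, the definitions give

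$$\beta(i)\le s_t\le d,\qquad d\le\beta(i)+\beta(j),\qquad\beta(j)\le\beta(i)+d .$$

So each $d_t$ is a metric, and each map $x^l\mapsto y^l$ is an isometry. Lemma 6.1 yields a system, in which we may take $\rho\equiv0$. The hidden sequence has $\delta_0=1$ and all other jumps zero. Hence $B^*_K\ge-KL_0$.

*Step 5: this system agrees with the answers.* Call an ordinary index $j$ of layer $t$ *close* if $\beta(j)<s_{t+1}$. We claim that a close index has a hidden ancestor of some depth $u\in\{1,\dots,k-1\}$ such that

$$\beta(j)=s_t+\dots+s_{t-u+1}. \tag{12}$$

Indeed, $\beta(j)=\beta(i)+s_t$ for some short pair $(i,j)$. The index $i$ is hidden or close, since otherwise $\beta(j)=2s_t\ge s_{t+1}$. By induction on $t$, (12) holds with some $u\le k$. The value $u=k$ would give $t\ge k$ and $\beta(j)=s_{t+1}$. This proves the claim.

Only the following answers could have been changed by Step 4.

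- *A question about $y^{a_{t-1}}$ and $x^{a_t}$.* None was asked, since it would block a hidden pair.
- *A question about $(x^{a_t},x^j)$, $(y^{a_t},y^j)$ or $(y^j,x^{a_{t+1}})$, with $j$ ordinary in layer $t$.* The answer was $s_{t+1}$; in the third case this is because $a_{t+1}$ is not saturated. If $j$ were close, the question would block a hidden pair. So $\beta(j)=s_{t+1}$, as required.
- *A question about $(y^{a_{t-1}},x^j)$, with $j$ ordinary.* If the pair is short, then $\beta(j)=s_t$, which was the answer. Otherwise the answer was $s_{t+1}$. If $j$ were close, its depth would be $u\ge2$, and $\{a_{t-1},a_{t-u}\}$ would be blocked. So $\beta(j)=s_{t+1}$.
- *A question about $(y^i,x^j)$ in $E_t$, with $i,j$ ordinary and answer $s_{t+1}$.* Suppose that $\beta(i)+\beta(j)<s_{t+1}$. By (11), both indices are close, say with depths $u$ and $u'$. If $u'\ge2$, the sum is at least $s_t+2s_{t-1}\ge s_{t+1}$. So $u'=1$, and the sum equals $s_t+\dots+s_{t-u}$. If $u=k-1$, then $t\ge k$ and this sum equals $s_{t+1}$. Hence $u+u'\le k-1$, and $\{a_{t-1-u},a_{t-1}\}$ is blocked, which is a contradiction.

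The algorithm therefore gives the same output on both systems. On the second one, this output is at most $-K_kL_0<-KL_0\le B_K^*$. So the algorithm does not have factor $K$.

*Step 6: randomized algorithms.* For $k=1$, we have $s_t=2$ for all $t\ge1$, so the system of Step 2 does not depend on the questions. For any choice of the $a_t$, the distances of Step 4 differ from those of Step 2 only at the pairs $(y^{a_{t-1}},x^{a_t})$.

Choose the $a_t$ uniformly at random. A run with at most $Q$ evaluations on the first system meets one of these pairs with probability at most $Q/n'^{\,2}$. If it meets none, it is also the run on the second system. An algorithm with factor $K<K_1$ outputs more than $-K_1L_0$ with probability at most $1/3$ on the first system, and at least $2/3$ on the second. Hence $Q\ge n'^{\,2}/3$. ■

The second system has $J=0$ and $J-B_1^*\le L_0$. So a deterministic algorithm that always returns a valid bound within the budget of Theorem 6.2 has, on some instance, a gap to the true return at least $K_k$ times that of [6].

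## VII. Conclusions and future research

For a fixed horizon and algorithms that use only distances, the quadratic cost of [6] is necessary for every factor below $K_1$. Above this threshold, randomization brings the cost down to $O(n\log n)$ and never compromises validity. Deterministic algorithms need about $n^{3/2}$ evaluations to approach the same factor when $T\ge3$. With smaller budgets, their best factor climbs through $K_2,\dots,K_{T-1}$. With $o(n^{1+1/(T-1)})$ evaluations, none has a better factor than the greedy rule.

The lower bounds use spaces whose dimension grows with $n$. They do not restrict algorithms that read coordinates or exploit a low dimension. On the algorithmic side, the polynomial in Theorem 4.4 has a large degree, and the algorithm of Theorem 5.2 saves evaluations but relies on exhaustive search.

It remains open whether the deterministic trade-off can be matched in running time, whether the logarithms can be removed, and what happens exactly at $K=K_k$ for $k\le T-2$. It would also be useful to know whether similar thresholds govern the discounted bounds of [12].

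## References

[1] A. Backurs and C. Tzamos. Improving Viterbi is hard: better runtimes imply faster clique algorithms. In *Proceedings of ICML*, 2017. arXiv:1607.04229.

[2] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] C.-L. Chang. Metric 1-median selection: query complexity vs. approximation ratio. arXiv:1509.05662, 2015.

[5] R. Fonteneau, D. Ernst, B. Boigelot, and Q. Louveaux. Min max generalization for deterministic batch mode reinforcement learning: relaxation schemes. *SIAM Journal on Control and Optimization*, 51(5), 2013.

[6] R. Fonteneau, S. Murphy, L. Wehenkel, and D. Ernst. Inferring bounds on the performance of a control policy from a sample of trajectories. In *Proceedings of IEEE ADPRL*, 2009.

[7] R. Fonteneau, S. Murphy, L. Wehenkel, and D. Ernst. A cautious approach to generalization in reinforcement learning. In *Proceedings of ICAART*, 2010.

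[8] R. Fonteneau, S. Murphy, L. Wehenkel, and D. Ernst. Model-free Monte Carlo-like policy evaluation. In *Proceedings of AISTATS*, 2010.

[9] M.D. Grigoriadis and L.G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18(2):53–58, 1995.

[10] P. Indyk. Sublinear time algorithms for metric space problems. In *Proceedings of STOC*, 1999.

[11] E.J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

[12] Z. Tang, Y. Feng, N. Zhang, J. Peng, and Q. Liu. Off-policy interval estimation with Lipschitz value iteration. In *Advances in Neural Information Processing Systems*, 2020. arXiv:2010.15392.
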